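# Annealing, Vertex Search and the Recovery of Neural Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The information distortion method looks for a neural code by grouping responses into $N$ classes that keep as much information about the stimulus as possible. It pictures a code as a dictionary, and it comes with two optimization schemes, annealing and vertex search. We ask whether these schemes find a dictionary when there is one, assuming the joint distribution is known.

Suppose the responses fall into $N$ equally likely classes, which the stimulus predicts with error $\delta$. Under a spectral gap condition, every sufficiently slow annealing run returns these classes, with an error that vanishes with $\delta$. Without the gap, slow annealing still keeps a fraction $1-2\sqrt\delta-o(1)$ of the maximal information $\log N$ as $N\to\infty$. Neither result depends on the number of stimuli or responses, and both hold for a polynomial time implementation. In contrast, for every $N\ge2$ and small $\delta$ there are such codes, with a gap and $s$ responses, on which vertex search in random order almost always keeps at most a fraction $2\delta$, even after $\exp(s^c)$ restarts, where $c=c(N,\delta)>0$.

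If the stimulus predicts only a list of $L$ classes, with error $1/8$, annealing keeps a fraction at least of order $1/L$ for large $N$. Assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, no polynomial time algorithm improves this guarantee by more than a constant factor.

## 1 Introduction

A sensory neuron rarely gives the same response twice, yet an animal recognizes a stimulus when it recurs. Dimitrov and Miller [6] and Gedeon, Parker and Dimitrov [9] reconcile these facts by treating a neural code as a dictionary. Individual responses are random, but they fall into classes that the stimulus almost determines. To find the classes, one quantizes the response so as to maximize its mutual information with the stimulus.

Two kinds of algorithm are proposed for this problem in [9]. Annealing starts from a completely random quantizer and follows local maxima of a cost function in which entropy has less and less weight. Vertex search assigns the responses to classes greedily, one at a time. In the experiments of [9], vertex search did at least as well as annealing. The authors point out that no theory was available for choosing between a continuous and a combinatorial method.

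Both algorithms are local and the problem is not concave. Their output is to be read as a list of codewords, so the basic question is this: *if the code is a dictionary, does the algorithm find it?* For dictionaries with equally likely classes we show that annealing does, whichever local maxima it passes through. Vertex search can return classes that are nearly independent of the true ones, unless it is restarted a stretched exponential number of times. We also identify a weakening of the dictionary model for which, under a standard complexity hypothesis, every efficient algorithm fails.

Deterministic annealing is surveyed by Rose [17] and is also used for the information bottleneck [18]. Its theory has mainly concerned bifurcations. Their symmetries are described in [13], and the first one is related to the normalized cut in [8]. Wu and Fischer [19] express the stability of an information bottleneck solution through a conditional maximal correlation. Our Lemma 7 is a version of that calculation. Annealing for variational inference has been analyzed on specific Gaussian mixtures [7]. We know of no published theorem that guarantees recovery by deterministic annealing uniformly in the sizes of the alphabets.

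Optimal quantization is NP-hard [12], and minimizing the lost information is APX-hard [4]. For $s$ equally likely responses the loss can be approximated within a factor $O(\log s)$ [3], which says nothing about the information kept when the optimal loss is large. Spectral methods recover graph clusters under a gap condition [14], so the novelty of Theorem 1 is that annealing does this. Theorem 2 needs no gap.

Section 2 defines dictionaries. Section 3 describes the algorithms and states the theorems, and section 4 draws consequences. The proofs are in section 5.

## 2 Information distortion and dictionaries

### 2.1 Basic concepts

A *source* is a distribution $p(x,y)$ of a stimulus $X$ and a response $Y$ on finite sets. There are $s$ responses, all of positive probability. Logarithms are natural, and $[N]=\{1,\dots,N\}$. We use standard facts about entropy from [5].

A *quantizer* is a conditional distribution $q(t|y)$ on $N\ge2$ classes. It produces a random class $T$, denoted $Y_N$ in [9], such that $X\to Y\to T$ is a Markov chain. The quantizers form a product of simplices $\Delta$, whose vertices are the deterministic quantizers. The problem is to maximize $I(X;T)$ over $\Delta$. Its value is at most $\log N$.

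### 2.2 Dictionaries

Consider a partition of the responses, and let $U$ be the class containing $Y$.

**Definition.** $U$ is an *$(L,\delta)$-dictionary* if each stimulus $x$ has a list $\mathcal L(x)$ of at most $L$ classes such that
$$\Pr\{U\notin\mathcal L(X)\}\le\delta .$$
It is *balanced of size $N$* if it has $N$ classes, each of probability $1/N$.

The case $L=1$ is the picture in [9]: apart from rare errors, the stimulus determines the class.

**Definition.** $U$ has *gap* $\lambda>0$ if every function $f$ of the response satisfies
$$E\operatorname{Var}(f|X)\ \ge\ \lambda\,E\operatorname{Var}(f|U).\tag{1}$$

Thus a feature of the response that is reproducible across trials must be nearly a function of the class. Since $E\operatorname{Var}(f|X)\ge E\operatorname{Var}(f|X,U)$, condition (1) holds if within each class the squared maximal correlation of $X$ and $Y$ is at most $1-\lambda$.

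## 3 Optimization schemes

### 3.1 Annealing

The cost function of [9] is
$$F_\beta(q)=H(T|Y)+\beta I(X;T).$$
For $\beta\le1$ we have $F_\beta\le H(T|Y)+I(Y;T)\le\log N$, so the uniform quantizer is a global maximum. We may therefore start at $\beta=1$.

**Definition.** An *annealing run* with ratio $\theta$ consists of numbers $1=\beta_0<\dots<\beta_m$ with $\beta_{j+1}\le\theta\beta_j$, and quantizers $q_0,\dots,q_m$ such that

1. $q_0$ is uniform;
2. $q_j$ is a local maximum of $F_{\beta_j}$ on $\Delta$;
3. $F_{\beta_{j+1}}(q_{j+1})\ge F_{\beta_{j+1}}(q_j)$.

Its output is $q_m$.

Any ascent method that starts from the previous solution and reaches a local maximum produces a run. Jumps are allowed, and any branch may be taken at a bifurcation.

**Theorem 1.** *For all $N\ge2$ and $\lambda,\epsilon>0$ there is $\delta_0>0$ with the following property. Let a source have a balanced $(1,\delta)$-dictionary $U$ of size $N$ with gap $\lambda$ and $\delta\le\delta_0$. Then the output of every annealing run with $N$ classes, $\theta\le1+\delta_0$ and $\beta_m\ge2$ satisfies, after a relabeling of the classes,*
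$$\Pr\{T\ne U\}\le\epsilon\qquad\text{and}\qquad I(X;T)\ge\log N-\epsilon .$$

**Proof.** Section 5.2.

Without a gap a source may have many unrelated dictionaries, so we can ask only for the information.

**Theorem 2.** *Let a source have an $(L,\delta)$-dictionary whose classes have probability at most $1/N$. Consider an annealing run with $N$ classes and ratio $\theta$, and suppose that*
$$\kappa:=1-2\delta-\frac{\log L+5}{\log N}-\frac L{\beta_m}>0 .$$
*Then its output satisfies*
$$I(X;T)\ \ge\ \Big(1-\sqrt{1-\frac{\kappa^2}{\theta L}}\Big)\log N.\tag{2}$$

**Proof.** Section 5.3.

For $L=1$, the fraction of $\log N$ that is lost is at most
$$\sqrt{4\delta+10/\log N+2/\beta_m+(\theta-1)} .$$

Exact local maxima are not needed for either theorem.

**Theorem 3.** *Given a rational source, $N$, $\theta>1$, $\beta_m>1$ and $\gamma\in(0,1)$, annealing can be implemented deterministically so that Theorems 1 and 2 hold with $\delta+\gamma$ in place of $\delta$. The running time is polynomial in the input length, $N$, $\beta_m$, $1/(\theta-1)$ and $1/\gamma$.*

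**Proof.** Section 5.4.

### 3.2 Vertex search algorithm

One run of the vertex search of [9] proceeds as follows.

1. Begin with the uniform quantizer and put the responses in uniformly random order.
2. Assign each response in turn to a class that maximizes $I(X;T)$, keeping the rest of the quantizer fixed.
3. Continue to reassign single responses in this way until a local maximum among the vertices is reached.

We allow any order in step 3, and any rule for ties that does not look ahead in the order. The best of many independent runs is returned.

**Theorem 4.** *For all $N\ge2$ and $0<\delta\le1/2$ there are $c>0$ and sources with arbitrarily large $s$, and at most $s$ stimuli, such that*

1. *the responses are equally likely and have a balanced $(1,\delta)$-dictionary $U$ of size $N$ with gap $1/2$;*
2. *with probability at least $1-\exp(-s^c)$, a run of vertex search with $N$ classes ends with*
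$$I(X;T)\le2\delta\log N\qquad\text{and}\qquad I(U;T)\le\delta\log N .$$

**Proof.** Section 5.5.

### 3.3 Arbitrary efficient algorithms

The *expansion* of a set of vertices in a regular graph is the probability that one step of the random walk, started uniformly in the set, leaves it. The *Small-Set Expansion Hypothesis* [15] is the following unproved statement. For every $\xi>0$ there is $\rho>0$ such that it is NP-hard to distinguish these two cases for a regular graph on a vertex set $V$:

- (yes) some set of $\rho|V|$ vertices has expansion at most $\xi$;
- (no) every set of $\rho|V|$ vertices has expansion at least $1-\xi$.

**Theorem 5.** *Assume the Small-Set Expansion Hypothesis. Fix integers $N\ge2$, $D\ge1$ and $\delta\in(0,1)$, and let $L=\lceil D\log(2/\delta)\rceil$. It is NP-hard to distinguish sources with a balanced $(L,\delta)$-dictionary of size $N$ from sources on which every quantizer with $N$ classes has $I(X;T)\le(7/D)\log N$.*

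**Proof.** Section 5.6.

## 4 Applications

### 4.1 Comparison of the two schemes

**Corollary 6.** *For all $N\ge2$ and $\epsilon>0$ there are $c>0$ and a family of sources with $s\to\infty$ on which annealing obtains $I(X;T)\ge\log N-\epsilon$ in polynomial time. On the same sources, the best of $\exp(s^c)$ runs of vertex search has $I(X;T)\le\epsilon$ with probability tending to one.*

**Proof.** Take the sources of Theorem 4 with $\delta$ small, and apply Theorems 1 and 3. For the restarts, halve $c$ and use a union bound. □

### 4.2 Fast cooling

The cooling has to be slow. Let $Y=(U,Z)$ be uniform on $[N]^2$. Let $X=(0,U)$ with probability $1-\delta$ and $X=(1,Z)$ otherwise. Then $U$ is a balanced $(1,\delta)$-dictionary. Since $H(T|Y)\le H(T|Z)$,
$$F_\beta\le\beta\delta\log N-(\beta\delta-1)H(T|Z)+\beta I(U;T),$$
with equality at the vertex $T=Z$. If $h=\Pr\{T\ne Z\}$ is small, then $H(T|Z)\ge h$ and $I(U;T)=O(h^2)$. So for $\beta>1/\delta$ this vertex is a local maximum with $F_\beta>\log N$. A run whose first step exceeds $1/\delta$ may stay there, keeping only $\delta\log N$.

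### 4.3 Codes with longer lists

Take $\delta=1/8$ and $L=3D$. By Fano's inequality a balanced $(L,1/8)$-dictionary carries at least $\frac78\log N-\log 2L$. For large $N$ and $\beta_m$, and $\theta$ near one, (2) guarantees $(\log N)/(4L)$. Under the hypothesis of Theorem 5, no polynomial time algorithm guarantees $22(\log N)/L$ unless $\mathrm P=\mathrm{NP}$. For large $L$, therefore, the information is present but cannot in general be found efficiently, and annealing is optimal up to a constant factor.

## 5 Analytical results

### 5.1 Stability of a local maximum

Call $v(y,t)$ *admissible* at $q$ if $\sum_tq(t|y)v(y,t)=0$ for all $y$. Define
$$\mathcal H(v)=\beta\,E\big(E[v|X,T]-E[v|T]\big)^2-Ev^2 .$$

**Lemma 7.** *Let $q$ be a local maximum of $F_\beta$.*

1. *$\mathcal H(v)\le0$ for every admissible $v$.*
2. *If $\psi(y,t)$ is the indicator of a set of pairs on which $q(t|y)\le\eta\le1/2$, then*
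$$\beta\,E\big(E[\psi|X,T]-E[\psi|T]\big)^2\le\frac{E\psi}{1-\eta}.$$

**Proof.** Let $\omega(z)=\frac12[(1+z)\log(1+z)+(1-z)\log(1-z)]$. Its power series gives $z^2/2\le\omega(z)\le z^2/2+z^4$ for $|z|\le1$.

Scale $v$ so that $|v|\le1$, and let $0<h\le1$. Then $q(1\pm hv)\in\Delta$. This change multiplies $p(x,t)$ by $1\pm hE[v|x,t]$ and $p(t)$ by $1\pm hE[v|t]$. The change in $F_\beta$, averaged over the two signs, is therefore
$$\beta E\,\omega(hE[v|X,T])-\beta E\,\omega(hE[v|T])-E\,\omega(hv)\ \ge\ \tfrac12h^2\mathcal H(v)-(1+\beta)h^4.\tag{3}$$
Letting $h\to0$ proves part 1.

For part 2, fix $t$ and put
$$v(y,t)=\psi(y,t),\qquad v(y,t')=-\psi(y,t)\frac{q(t|y)}{1-q(t|y)}\quad(t'\ne t),$$
with $v(y,\cdot)=0$ when $\psi(y,t)=0$. This function is admissible, $|v|\le1$, and $Ev^2\le E[\psi1_{T=t}]/(1-\eta)$. Apply part 1, keep only the contribution of $T=t$ to the first term of $\mathcal H$, and sum over $t$. □

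### 5.2 Recovery of the classes

In this subsection $U$ is a balanced $(1,\delta)$-dictionary of size $N$ with gap $\lambda$. Define the *waste* of a quantizer by
$$w=\log N-H(T|Y)-I(X;T)=\big(\log N-H(T)\big)+I(Y;T|X).$$
Let $Q(t|u)=E[q(t|Y)\mid U=u]$, a stochastic matrix. Apply Pinsker's inequality to the two terms of $w$, and (1) to the functions $q(t|\cdot)$. With the Euclidean norm, this gives
$$E\|q(\cdot|Y)-Q(\cdot|U)\|^2\le\frac{2w}\lambda,\qquad\sum_t\Big|\sum_uQ(t|u)-1\Big|\le N\sqrt{2w}.\tag{4}$$
Let $\operatorname{err}(Q)$ be the minimum of $\Pr\{T\ne U\}$ over relabelings. It is continuous in $Q$ and vanishes exactly at the permutation matrices.

**Lemma 8.** *For every $\epsilon_1>0$ there is $c=c(N,\lambda,\epsilon_1)\in(0,\epsilon_1]$ such that the following holds. If $0<\sigma\le1$, $q$ is a local maximum of $F_{1+\sigma}$, and $w,\delta\le c\sigma$, then $\operatorname{err}(Q)<\epsilon_1$.*

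**Proof.** If a doubly stochastic matrix is not a permutation matrix, its positive entries contain a cycle in the bipartite graph of rows and columns. By compactness, there is $a\in(0,1/2]$ such that every stochastic matrix with $\operatorname{err}\ge\epsilon_1$ and column sums within $a$ of one has a cycle of entries at least $2a$.

Suppose $\operatorname{err}(Q)\ge\epsilon_1$. For small $c$, (4) shows that $Q$ has such a cycle and that $p(t)\ge1/(2N)$ for all $t$. Let $R(u,t)$ alternate between $1$ and $-1$ on the cycle and vanish elsewhere. Its row and column sums are zero.

Call $y$, with class $u$, *good* if $\|q(\cdot|y)-Q(\cdot|u)\|\le a$. By (4) the other responses have probability $O(w)$. Here and below, constants depend only on $N,\lambda,a$. On the cycle define
$$v(y,t)=\frac{R(u,t)}{q(t|y)}1_{y\text{ good}},\qquad v_0(u,t)=\frac{R(u,t)}{Q(t|u)},$$
and let both vanish elsewhere. Then $v$ is admissible and $|v|\le1/a$. For every $y$, good or not,
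$$|v(y,t)-v_0(u,t)|\le\|q(\cdot|y)-Q(\cdot|u)\|/(2a^2).$$

Let $\hat U$ be the class listed by $X$. Conditional expectation minimizes squared error, so
$$Ev^2-E\big(E[v|X,T]^2\big)\le E\big(v-v_0(\hat U,T)\big)^2=O(w+\delta).$$
Since $U$ is balanced and the columns of $R$ sum to zero,
$$p(t)E[v|t]=-\sum_uR(u,t)\Pr\{U=u,\ Y\text{ not good}\}=O(w).$$
Lemma 7 now gives $(1+\sigma)(Ev^2-O(w+\delta))\le Ev^2$. Hence $Ev^2=O(c)$. But
$$Ev^2\ge\Pr\{Y\text{ good},\ U\text{ on the cycle}\}\ge2/N-O(c),$$
which is a contradiction for small $c$. □

**Proof of Theorem 1.** Let $I_j$ and $w_j$ be the information and waste of $q_j$, and let $\sigma_j=\beta_j-1$. For $j\ge1$ put
$$h_j=\frac{F_{\beta_j}(q_j)-\log N}{\sigma_j}=I_j-\frac{w_j}{\sigma_j}\le\log N .$$
Property 3 of a run gives $h_1\ge0$ and
$$h_{j+1}\ge h_j+\frac{w_j}{\sigma_j}\Big(1-\frac{\sigma_j}{\sigma_{j+1}}\Big).\tag{5}$$

Fix $\epsilon_1$ and take $c$ from Lemma 8. Let $\delta_0$ be small, and consider the indices $j<m$ with $\sqrt{\delta_0}\le\sigma_j\le1$. For these, $\sigma_{j+1}\le\sigma_j+2\delta_0\le2\sigma_j$. Summing over them,
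$$\sum_j\Big(1-\frac{\sigma_j}{\sigma_{j+1}}\Big)\ge\frac12\sum_j\log\frac{\sigma_{j+1}}{\sigma_j}\ge\frac12\log\frac1{2\sqrt{\delta_0}} .$$
Choose $\delta_0\le c^2$ so small that this exceeds $(\log N)/c$. By (5), one of these indices has $w_j\le c\sigma_j$. It also has $\delta\le c\sigma_j$, so Lemma 8 applies to $q_j$.

For this quantizer $X$ predicts $T$ with error at most $\epsilon_1+\delta$, and $H(T)\ge\log N-c$. By Fano's inequality, $h_j\ge\log N-\epsilon_2$, where $\epsilon_2\to0$ as $\epsilon_1\to0$. Using (5) again,
$$I_m\ge h_m\ge h_j\ge\log N-\epsilon_2 .$$

The output thus has $w\le\epsilon_2$ and $1-E\|q(\cdot|Y)\|^2\le H(T|Y)\le\epsilon_2$. By (4),
$$E\|Q(\cdot|U)\|^2\ge1-\epsilon_2-2\epsilon_2/\lambda .$$
As $\epsilon_2\to0$, the rows of $Q$ approach coordinate vectors and its column sums approach one. So $\operatorname{err}(Q)\to0$, uniformly in the source. □

### 5.3 Information without a gap

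The main step compares the randomness of the class given the response with its randomness given the stimulus.

**Lemma 9.** *Let $U$ be as in Theorem 2. Every local maximum of $F_\beta$ satisfies*
$$H(T|Y)\le\frac L\beta H(T|X)+2\delta\log N+\log L+5 .$$

**Proof.** For $r\ge0$ consider the events
$$A_r=\{q(T|Y)\le e^{-r}\},\qquad B_r=\{p(T|X)\le e^{-r}\}.$$
Let $a(r)$, $b(r)$ and $d(r)$ be the probabilities of $A_r$, $B_r$ and $A_r\setminus B_r$. Then $\int_0^\infty a=H(T|Y)$ and $\int_0^\infty b=H(T|X)$. Since $\log_+z\le z/e$,
$$\int_0^\infty d=E\log_+\frac{p(T|X)}{q(T|Y)}\le\frac1eE\frac{p(T|X)}{q(T|Y)}\le\frac1e .$$

Fix $r\ge\log4L$. Define
$$\psi_u=1_{U=u}1_{A_r},\qquad\chi_u=1_{u\in\mathcal L(X)}1_{B_r},\qquad\pi_u=E[\psi_u|T].$$
Here $\psi_u$ is a function of $(Y,T)$, $\chi_u$ is a function of $(X,T)$, and $\sum_u\chi_u\le L1_{B_r}$. We have
$$a-d-\delta\le\sum_uE[\psi_u\chi_u]=\sum_uE[\pi_u\chi_u]+\sum_uE\big[(E[\psi_u|X,T]-\pi_u)\chi_u\big].$$
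Since $p(t)\pi_u(t)\le p(u)e^{-r}\le e^{-r}/N$, the first sum on the right is at most $Le^{-r}$. To the second we apply the Cauchy–Schwarz inequality and part 2 of Lemma 7. Thus
$$a-d-\delta\le Le^{-r}+\sqrt{\frac a{1-e^{-r}}\cdot\frac{Lb}\beta}.\tag{6}$$

Bound the geometric mean by the arithmetic mean, and use $a/(1-e^{-r})\le a+2e^{-r}$. We obtain
$$a\le\frac L\beta b+2d+2\delta+\min\{1,4Le^{-r}\}.$$
This is trivially true for $r<\log4L$ as well. Integrate it over $[0,\log N]$, and use $a(r)\le Ne^{-r}$ for larger $r$. The remaining terms total at most $2/e+\log(4eL)+1\le\log L+5$. □

**Proof of Theorem 2.** Put $\tau_j=1/\beta_j$ and $\tau_{m+1}=0$. For the quantizer $q_j$ let
$$i_j=\frac{I(X;T)}{\log N},\qquad k_j=1-\frac{H(T|Y)}{\log N}.$$
For $\tau_{j+1}<\tau\le\tau_j$ define
$$\Phi(\tau)=1-i_j+\tau k_j=1-\tau\,\frac{F_{1/\tau}(q_j)-\log N}{\log N}.$$
By property 3 of a run, the jumps of $\Phi$ are upward. Its slopes are nonnegative, so $\Phi\le\Phi(1)=1$. Also $\Phi(0+)=1-i_m$.

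On the $j$-th interval, $\tau_j\le\theta\tau+\tau_m$. Lemma 9 and the bound $H(T|X)\le(1-i_j)\log N$ give $k_j+\theta L\tau(1-i_j)\ge\kappa$. This says that
$$(1-\theta L\tau^2)\Phi'(\tau)+\theta L\tau\,\Phi(\tau)\ge\kappa .$$
Consequently
$$\frac{\Phi(\tau)-\kappa\tau}{\sqrt{1-\theta L\tau^2}}$$
is nondecreasing for $0<\tau<(\theta L)^{-1/2}$. Compare its values at $0+$ and at $\tau=\kappa/(\theta L)$. Using $\Phi\le1$, we get $1-i_m\le\sqrt{1-\kappa^2/(\theta L)}$. □

### 5.4 Running time

**Proof of Theorem 3.** Put $\xi=\gamma^2/(sN^2)$ and $\xi'=\xi/(2sN)$. Increase $\beta$ by factors of $\theta$, stopping at $\beta_m$. At each value of $\beta$, repeat the following step.

Approximate the largest eigenvalue of $\mathcal H$ on the admissible subspace of Euclidean $\mathbf R^{sN}$. This either certifies that
$$\mathcal H(v)\le\xi\|v\|_\infty^2\quad\text{for all admissible }v,\tag{7}$$
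or produces an admissible $v$ with $|v|\le1$ and $\mathcal H(v)\ge\xi'$. In the first case, pass to the next $\beta$. In the second, move to the better of $q(1\pm hv)$, where $h=\xi'/(2+2\beta)$.

By (3), a move increases $F_\beta$ by at least $h^2\xi'/4$. The function $z\log z$ is Hölder continuous on $[0,1]$. Hence evaluating $F_\beta$ and rounding $q$ to inverse polynomial precision costs less than half of this gain. Since $0\le F_\beta\le(1+\beta)\log N$, there are polynomially many moves.

Properties 1 and 3 of a run hold, and property 2 was used only through Lemma 7. In Lemma 8, (7) adds $\xi/a^2$ to the term $O(w+\delta)$. In Lemma 9 it is applied to at most $sN$ functions with $|v|\le1$, so it adds at most $\sqrt{LsN\xi}$ to the right side of (6). This is at most $\gamma$, because $\kappa>0$ forces $L\le N$. Both changes are covered by replacing $\delta$ with $\delta+\gamma$. □

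### 5.5 Failure of the vertex search

The source below contains a weak feature that is visible after few responses have been assigned. The dictionary is a much stronger feature, but it becomes visible in many small installments. None of them can dislodge the classification already under way.

Fix $N$ and $\delta$. Choose $\zeta>0$ small in terms of these, and then $\eta>0$ small in terms of $N,\delta,\zeta$. Choose integers
$$K\ge2/\eta^3,\qquad\Lambda\ge16N/(\eta\zeta),\qquad J\ge\Lambda/\eta .$$
Finally let the integer $B$ tend to infinity. Constants in $O(\cdot)$ may depend on everything chosen before $B$.

The response $(u,z_0,\dots,z_J)$ is uniform on $[N]\times[B]\times\prod_{j=1}^J[B^{4j+4}]$. We use three kinds of sets of responses.

- A *group* is obtained by fixing $z_0$. It has size $s/B$.
- A *block of level $j\ge1$* is obtained by fixing $u$ and $z_j$. It has size $b_j=s/(NB^{4j+4})$.
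- A *cell* is the intersection of a group and a block.

With probability $\delta$ the stimulus is the group of the response. For each $j\ge1$, with probability $(1-\delta)/J$ it is the block of level $j$ containing the response.

The coordinate $u$ is a balanced $(1,\delta)$-dictionary. Given $u$, centered functions of different coordinates $z_j$ are orthogonal. So the squared maximal correlation within a class is at most $\max\{\delta,1/J\}\le1/2$. This proves part 1 of Theorem 4.

**The random order.** *Time $k$* is the moment when $k$ responses have been assigned. Write $\alpha=k/s$, and let $n_A$ be the number of assigned members of a set $A$. A block of level $j$ is *overfull* if $\alpha b_j<B^2$ and it has more than $\Lambda\alpha b_j$ assigned members. A response is *crowded* if it lies in an overfull block when its turn comes.

Call an event *overwhelming* if it fails with probability at most $\exp(-B^{c'})$, for some $c'>0$ and all large $B$. Since $s$ is polynomial in $B$, it suffices to show that the conclusion of part 2 is overwhelming. We use the Chernoff bounds for sampling without replacement [10] and Azuma's inequality [11].

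**Lemma 10.** *The following events are overwhelming.*

1. *For every group, block or cell $A$, we have $|n_A-\alpha|A||\le\eta\alpha|A|$ whenever $\alpha|A|\ge\sqrt B$.*
2. *All but $\eta B$ groups satisfy this estimate at all times $k\ge KB$. At time $KB$ no group has more than $B^{1/4}$ assigned members.*
3. *At most $\sqrt B$ crowded responses arrive at times $k\le B^3$.*
4. *Every group or cell $A$ has received at most $\eta\alpha|A|$ crowded responses whenever $\alpha|A|\ge B^2$ and $\alpha\le1-\zeta$.*

**Proof.** Part 1 and the second statement of part 2 follow from Chernoff bounds and a union bound.

For a group $G$, the ratio $n_G/k$ is a reverse martingale. By the maximal inequality, $G$ violates the estimate at some time $k\ge KB$ with probability at most $1/(K\eta^2)\le\eta/2$. The number of groups that do so by time $B^{3/2}$ depends on the first $B^{3/2}$ arrivals. A transposition in the order changes it by at most two. Azuma's inequality bounds it by $\eta B$, and part 1 covers later times.

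There are at most $k/\max\{1,\Lambda\alpha b_j\}$ overfull blocks of level $j$. Among the blocks of this level with a given $u$, they form a fraction at most
$$N\min\{\alpha b_j,1/\Lambda\}.\tag{8}$$
For $k\le B^3$ the sum of (8) over $j$ is $O(B^{-5})$. So each arrival in this period is crowded with conditional probability $O(B^{-5})$, and part 3 follows.

Consecutive $b_j$ differ by a factor $B^4$. Hence at any time the sum of (8) over levels with $\alpha b_j<B^2$ is at most $2N/\Lambda$. Let $A$ be a group or a cell with $\alpha|A|\ge B$. The level defining such a cell is not one of these levels. By the product structure, at most a fraction $2N/\Lambda$ of $A$ lies in overfull blocks.

While a fraction $\zeta/2$ of $A$ is unassigned, an arrival in $A$ is therefore crowded with conditional probability at most $4N/(\Lambda\zeta)\le\eta/4$. By Azuma's inequality it is overwhelming that, for every $n\ge B^2$, at most $\eta n/3$ of the first $n$ such arrivals are crowded. On the event of part 1, enough of $A$ is unassigned for $\alpha\le1-\zeta$, at most $2B$ members arrive before $\alpha|A|=B$, and afterwards $n_A\le2\alpha|A|$. Part 4 follows. □

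From now on we assume these events. A group is *touched* if it receives a crowded response at a time $k\le B^3$. It is *sound* if it is untouched and satisfies the estimate of part 2 at all times $k\ge KB$. At most $2\eta B$ groups are not sound.

**The greedy rule.** Let $y$ be the response under consideration, with group $G$ and blocks $A_1,\dots,A_J$. For a set $A\ni y$, let $n_{A,t}$ count its other members assigned to class $t$, and let $r_A$ count its other unassigned members. Put
$$\phi_A(t)=\ell(n_{A,t}+r_A/N),\qquad\ell(a)=(a+1)\log(a+1)-a\log a .$$
Expand $I(X;T)=H(X)+H(T)-H(X,T)$, and write $Y$ also for the set of all responses. We find that the algorithm maximizes
$$S(t)=\delta\phi_G(t)+\frac{1-\delta}J\sum_j\phi_{A_j}(t)-\phi_Y(t).$$

Note that $1/(a+1)\le\ell'(a)\le1/a$. Let $d_A=(\max_tn_{A,t}-\min_tn_{A,t})/|A|$. For $\alpha\le1-\zeta$, all the sets involved have $r_A\ge\zeta|A|/2$, and so $|\phi_A(t)-\phi_A(t')|\le2Nd_A/\zeta$. It follows that $y$ is assigned to $t$ whenever
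$$\delta\,\frac{n_{G,t}-n_{G,t'}}{|G|}>\frac{2N}\zeta\Big(d_Y+\frac1J\sum_jd_{A_j}\Big)\quad\text{for all }t'\ne t.\tag{9}$$

The *label* of a group is the class given to its first member.

**Lemma 11.** *It is overwhelming that at time $KB$ all assigned members of untouched groups carry the label of their group, and each class labels at least $(1/N-4\eta)B$ sound groups.*

**Proof.** Let $g_t(k)$ be the number of groups with label $t$ at time $k\le KB$. The next response falls in one of them with conditional probability $g_t(k)/B+O(B/s)$. By Azuma's inequality it is overwhelming that, for all $t$ and $k\le KB$, these groups have
$$g_t(k)+\frac1B\sum_{i<k}g_t(i)+O(B^{3/4})\tag{10}$$
assigned members.

Suppose that up to time $k$ all members of untouched groups have followed their labels. Touched groups have at most $B^{3/4}$ assigned members in total, so (10) also estimates $n_{Y,t}$ up to this time. Put $e_t=g_t-\frac1N\sum_{t'}g_{t'}$ and $e^*=\max_t|e_t|$. Then
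$$n_{Y,t}(k)-\frac kN=e_t(k)+\frac1B\sum_{i<k}e_t(i)+O(B^{3/4}),\tag{11}$$
and likewise at earlier times.

During this period the blocks of an uncrowded response have no assigned members. The first member of an untouched group therefore takes a least used class. If it takes class $t$ at time $i$, the left side of (11) at that time is nonpositive. Thus $e_t(i)\le B^{-1}\sum_{i'<i}e^*(i')+O(B^{3/4})$. After the last such time, or after time zero if there is none, $e_t$ can rise by at most $1+\sqrt B$. Since $\sum_te_t=0$, we conclude that
$$e^*(k)\le\frac NB\sum_{i<k}e^*(i)+O(B^{3/4}),$$
and likewise at earlier times.

Gronwall's inequality gives $e^*=O(B^{3/4})$ up to time $k$, with a constant independent of $k\le KB$. By (11), $d_Y=O(B^{3/4}/s)$. If the next response falls in a labeled untouched group, the left side of (9) is at least $\delta B/s$ and every $d_{A_j}$ is zero. So it follows its label, which completes the induction.

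At time $KB$ every sound group has a label, and the numbers $g_t$ differ by $O(B^{3/4})$. Discarding the groups that are not sound gives the last claim. □

Call a response *regular* if it is uncrowded, lies in a sound group, and arrives while $\alpha\le1-\zeta$.

**Lemma 12.** *On the events of Lemmas 10 and 11, every regular response receives the label of its group.*

**Proof.** We use induction on the time $k$. Lemma 11 covers $k<KB$. For $k\ge KB$, Lemma 10 shows that a sound group $G$ has at least $(1-2\eta)\alpha|G|$ assigned regular members and at most $\eta\alpha|G|$ other assigned members. With $t$ its label, the left side of (9) is at least $\delta\alpha/2$.

The same counts hold in a cell $A$ of a sound group once $\alpha|A|\ge B^2$. Now let $A$ be either $Y$ or a block with $\alpha|A|\ge B^3$. Summing over sound groups, each class contains at least
$$(1/N-4\eta)(1-2\eta)\alpha|A|\ge(1/N-5\eta)\alpha|A|\tag{12}$$
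regular members of $A$. Since $n_A\le(1+\eta)\alpha|A|$, we get $d_A\le6N\eta\alpha$.

Let the arriving response be regular. Its blocks with $\alpha b_j\le1/B$ have no assigned members. At most one level has $1/B<\alpha b_j<B^3$. For that level $d_{A_j}\le\Lambda\alpha$, either because the response is uncrowded or by part 1 of Lemma 10. So the right side of (9) is at most
$$\frac{2N}\zeta\Big(12N\eta+\frac\Lambda J\Big)\alpha<\frac{\delta\alpha}2,$$
by the choice of $\eta$ and $J$. □

**Proof of Theorem 4.** At the end of step 2, regular responses make up a fraction at least $1-2\zeta$ of each sound group. By (12), those in any one class make up a fraction at least $(1-2\zeta)/N$ of each block and of $Y$.

We claim that no regular response moves in step 3. Suppose none has moved so far, and consider a regular $y$ in class $t$. All $r_A$ are now zero. For $t'\ne t$, the bounds on $\ell'$ give
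$$\phi_G(t)-\phi_G(t')\ge\log\frac1{4\zeta},\qquad|\phi_A(t)-\phi_A(t')|\le\log2N,$$
where $A$ is a block or $Y$. Hence $S(t)-S(t')\ge\delta\log\frac1{4\zeta}-2\log2N>0$ for small $\zeta$. This proves the claim.

In the output, every class thus has probability at least $(1-2\zeta)/N$ given any block. By concavity, the entropy of $T$ given a block, or given a value of $U$, is at least $(1-2\zeta)\log N$. Therefore
$$I(X;T)\le(\delta+2\zeta)\log N,\qquad I(U;T)\le2\zeta\log N .$$
Taking $\zeta\le\delta/2$ finishes the proof. □

### 5.6 Hardness for longer lists

Unordered tuples of vertices are used in the reductions of [15, 16]. The choice of an item by least priority is min-wise hashing [2]. The chain rule argument is the usual one for tensorizing a data processing inequality; see [1].

**Proof of Theorem 5.** Take a regular graph on $V$, with random walk operator $W$. We may assume that $\rho|V|$ is an integer and is at least two. All norms and measures refer to uniform distributions. We choose a large integer $k$, then a large $M$, and then a small $\xi$. The hypothesis supplies $\rho$.

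*The source.* An *item* is an element of $\Omega=V\times[k^3]\times\mathbf Z_N$, consisting of a vertex, a priority and a label. Let $R=\lceil k/\rho\rceil$, and draw independent uniform items $Y_1,\dots,Y_R$. The response is their multiset.

Obtain $Y_i'$ from $Y_i$ by moving its vertex to a random neighbor. Form $X_i\in\Omega^D$ by putting $Y_i'$ in a random position and filling the other positions with independent uniform items. The stimulus is $(X_1,\dots,X_{R'})$, where $R'=\lfloor(1-1/k)R\rfloor$. Since $R$ is a constant, the source can be written down in polynomial time.

*The yes case.* Let $S$ be the set of small expansion. Among the items with vertex in $S$, take those of least priority, and let $U$ be the sum of their labels. If there are none, sum all the labels. Then $U$ is a function of the response and is uniform on $\mathbf Z_N$.

Order the entries of the stimulus with vertex in $S$ by priority, breaking ties by position. Let $\mathcal L(X)$ contain the labels of the first $L$ of them, or of all of them if there are fewer. Then $U\in\mathcal L(X)$ unless one of the following occurs.

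- No $Y_i$ has its vertex in $S$. The probability is at most $e^{-k}$.
- Two such items share a priority. The probability is at most $(k+1)^2/k^3$.
- Some step from $Y_i$ to $Y_i'$ enters or leaves $S$. The probability is at most $2(k+1)\xi$.
- The item of least priority in $S$ is unique and has index above $R'$. The probability is at most $2/k$.
- There are $L$ listed entries and all are fillers.

Given the stimulus, the positions of the $Y_i'$ are independent and uniform. If $n_i$ listed entries lie in $X_i$, the last event has conditional probability at most $\prod_i(1-n_i/D)\le e^{-L/D}\le\delta/2$. The other four total at most $\delta/2$ for large $k$ and small $\xi$. So $U$ is an $(L,\delta)$-dictionary.

*The no case.* We first show that, for any integer $C$ and any $\epsilon>0$, a sufficiently small $\xi$ ensures
$$\|W1_A\|^2\le\epsilon\rho\quad\text{whenever }A\subset V\text{ has measure at most }C\rho.\tag{13}$$
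For an integer $n$, the set $A'=\{W1_A>1/n\}$ has measure at most $nC\rho$. Split each of $A$ and $A'$ into at most $3nC$ pieces of measure at most $\rho/2$. Any two pieces lie in a common set of measure $\rho$, so $\langle1_{A'},W1_A\rangle\le9n^2C^2\xi\rho$. Therefore
$$\|W1_A\|^2\le C\rho/n+9n^2C^2\xi\rho .$$
Choosing $n$ and then $\xi$ proves (13).

Now take any quantizer. The $X_i$ are independent, so
$$I(X;T)=\sum_{i\le R'}I(X_i;T,X_{<i}).\tag{14}$$
Condition on $T=t$ and $X_{<i}=x_{<i}$. Let $h$ be the conditional density of $Y_i$, let $\operatorname{Ent}h=E[h\log h]$ under the uniform distribution, and let $P=p(t|x_{<i})$. Then $h\le1/P$. Averaging over the conditioning and using data processing,
$$\sum_iE\operatorname{Ent}h=\sum_iI(Y_i;T,X_{<i})\le\sum_iI(Y_i;T,Y_{<i})\le\log N.\tag{15}$$

Because the response is a multiset, $Y_i,\dots,Y_R$ remain exchangeable under the conditioning. Their joint density is at most $1/P$, and there are at least $R/k\ge1/\rho$ of them. Relative entropy with respect to a product measure is superadditive, so
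$$\operatorname{Ent}h\le\rho\log(1/P).\tag{16}$$
By data processing and (16), the conditions with $P<1/M$ contribute at most $(k+1)N(\log M)/M$ to (14).

Suppose $P\ge1/M$. The conditional density of $X_i$ at $(\omega_1,\dots,\omega_D)$ is $\frac1D\sum_dWh(\omega_d)$, where $W$ acts on the vertex. Its relative entropy is at most its $\chi^2$ divergence, which equals $\|W(h-1)\|^2/D$.

Write $h-1=f_1+f_2$, where $f_1$ is supported on $\{h\le2\}$ and $f_2$ on $\{h>2\}$. The function $z\log z-z+1$ is at least $(z-1)^2/3$ on $[0,2]$ and at least $1/3$ for $z>2$. Hence $\|f_1\|^2\le3\operatorname{Ent}h$. By (16), the support of $f_2$ has measure at most $3\rho\log M$. Its projection $A$ to $V$ has measure at most $3Nk^3\rho\log M$, and $0\le f_2\le M1_A$. So (13) gives
$$\|W(h-1)\|^2\le6\operatorname{Ent}h+2M^2\epsilon\rho .$$

Summing over $i$ and using (15),
$$I(X;T)\le\frac{6\log N}D+\frac{2M^2\epsilon(k+1)}D+\frac{(k+1)N\log M}M .$$
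For large $M$ and then small $\epsilon$, this is at most $(7/D)\log N$. □

## 6 Discussion and Conclusions

We asked whether the algorithms of the information distortion method find the dictionary on which the method is based. For classes of equal probability the answer has three parts.

- Slow annealing recovers the classes of an accurate dictionary with a gap. Without a gap it recovers nearly all of the information, provided $N$ is large.
- Vertex search can miss such a dictionary almost entirely, even after a stretched exponential number of restarts.
- If a stimulus specifies only a list of classes, the guarantee for annealing falls in inverse proportion to the length of the list. Under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, every efficient algorithm suffers a loss of this order.

The proofs explain the difference between the two schemes. At a given $\beta$, an undecided quantizer is unstable to features of the response whose squared correlation with the stimulus exceeds roughly $1/\beta$. Annealing therefore meets the most reliable features first. Vertex search commits to whatever is visible among the first responses it examines, and this may be a weak feature.

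The results have limits. The constant $\delta_0$ in Theorem 1 is not explicit, and the sources in Theorem 4 are very large, so neither theorem predicts performance on a particular small data set. We have assumed that $p(x,y)$ is known. We have not treated dictionaries with very unequal classes, or the Gaussian lower bound used for physiological data in [9].
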